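# Minimax estimation of smooth survival functions and partial densities in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a fixed dimension, smoothing the empirical survival function brings only second order gains. We show that this changes when the dimension $d$ grows with the sample size $n$. Consider lifetime distributions whose survival function is at most $L/(1+x_1+\dots+x_d)$ and whose low order partial densities obey a weighted Hölder condition of order $\beta$, with $L$ free of $d$. At every such distribution, the empirical survival function has uniform error of order $\min\{1,(d/n)^{1/2}\}$. Once $d\ge N=n^{1/(2\beta+1)}$, the minimax error is of order $\min\{1,[\log(e+d/N)/n]^{\beta/(2\beta+1)}\}$. Thus $n\gg\log d$ observations suffice in place of $n\gg d$. For $\beta\le1$, the Poisson-weight estimator of Chaubey and Sen attains this rate. The distribution function admits no such gain on the same class. Under analogous conditions, the high-dimensional minimax exponent for partial densities of order $m$ is $\beta/(2\beta+m+1)$. We also treat unknown independent censoring under a follow-up condition and, for $\beta\le1$, unknown Weibull-type shapes. The proofs rest on a dimension-free form of Hille's theorem.

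*MSC:* 62G05; 62G07; 62G20; 62N02

*Keywords:* Censoring; High dimension; Hille's theorem; Minimax rate; Poisson weights; Survival function

## 1. Introduction

Let $X$ be a vector of $d$ positive lifetimes. For $x\in\mathbb R_+^d=[0,\infty)^d$, its survival and distribution functions are

$$S(x)=P(X>x),\qquad F(x)=P(X\le x),\tag{1.1}$$

with inequalities read in each coordinate. From independent copies $X_1,\dots,X_n$, the usual estimator of $S$ is

$$S_n(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^d I(X_{ij}>x_j),\tag{1.2}$$

and $F_n$ is defined likewise. Write $\|\cdot\|$ for the supremum norm on $\mathbb R_+^d$. Orthants form a class of VC dimension $d$, so for every distribution

$$E\|S_n-S\|+E\|F_n-F\|\le K(d/n)^{1/2},\tag{1.3}$$

where $K$ is absolute (Vershynin, 2018, Theorem 8.3.23). This order is exact for uniform samples when $d\le n$ (Doerr, 2014). Heinrich et al. (2001) treat the corresponding discrepancy problem.

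Chaubey and Sen (1996, 2002) used Hille's theorem to smooth $S_n$ with Poisson weights. For fixed $d$, such smoothing cannot help to first order, because the empirical estimator is asymptotically minimax (Kiefer and Wolfowitz, 1959). The known gains are of second order (Hanebeck and Klar, 2021; Lyu et al., 2026).

For growing $d$, McDonald (2017) showed that estimating a smooth joint density requires $d$ to be at most about $\log n$. Bücher and Pakzad (2024) allow $d$ to be exponentially large, but only for margins of a fixed dimension. In the Gaussian model, comparison inequalities control orthant probabilities with logarithmic dependence on $d$ (Chernozhukov et al., 2015). We know of no nonparametric counterpart for the whole function $S$.

This paper provides one. We work with smooth survival functions that decay at least like $1/|x|$, where $|x|=x_1+\dots+x_d$. The precise conditions are in Section 2, and they allow arbitrarily dependent frailties that are bounded above and below. Over this class, $S_n$ is uniformly consistent if and only if $d=o(n)$. A smoothed estimator needs only $\log d=o(n)$, and we find the minimax rate for all $n$ and $d$.

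Independent standard exponential lifetimes show the mechanism. Each observation has a coordinate of order $1/d$. There is therefore a point $x$ with $|x|$ of order $n/d$ and $S_n(x)=0$, although $S(x)$ is close to 1 when $n\ll d$. Poisson weights of mesh $h$ replace $x$ by a random lattice point with at most about $|x|/h$ nonzero coordinates. There are few enough such points for $S_n$ to be accurate at all of them. This is the sparsification idea of Maurey (see Pisier, 1981). The main task is to show that the bias does not accumulate over the coordinates.

Section 2 introduces the class and the estimators, and proves the dimension-free Hille theorem. Section 3 gives the rates for survival, distribution and partial density functions, and then deals with censoring and unknown shapes.

## 2. Preliminary notions

For $A\subset\{1,\dots,d\}$, define the *partial density*

$$f_A(x)=(-1)^{|A|}\Big(\prod_{j\in A}\frac{\partial}{\partial x_j}\Big)S(x),\qquad f_\emptyset=S.$$

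It is the density of $X_A$ at $x_A$ on the event that all other components outlive their arguments. The ratios $f_A/S$ are the multivariate hazards of Dabrowska (1988).

Fix an integer $m\ge0$ and numbers $\beta,L>0$. Put $q=\lceil\beta\rceil$, $r=q-1$ and $\gamma=\beta-r$. From now on, $c$ and $K$ denote positive constants that depend only on $(m,\beta,L)$, and $\asymp$ means equality up to such constants. Let $\mathcal S_d(m,\beta,L)$ consist of the survival functions satisfying the following two conditions.

**(C1)** $f_A(x)\le L/(1+|x|)$ for all $x$ and all $A$ with $|A|=m$.

**(C2)** If $1\le|B|\le m+q$, then $f_B$ and its derivatives up to order $r$ in the variables $x_B$ exist and are continuous on $\mathbb R_+^d$. Each such derivative $g$ of order exactly $r$ satisfies

$$|g(x+te_j)-g(x)|\le L\,t^\gamma(1+|x|)^{-q-1},\qquad j\in B,\ t>0,$$

where $e_j$ is the $j$th unit vector.

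For $m=0$ and $\beta\le1$, condition (C2) only asks that each $\partial S/\partial x_j$ be continuous and satisfy a weighted Hölder bound in its own variable.

**Remark 2.1.** Suppose the lifetimes are independent given a latent variable of any dimension. Suppose also that the conditional hazards are at least $a>0$ and have $\beta$-Hölder norm at most $b$. The conditional partial densities are then products, and they satisfy (C1) and (C2) with the envelope $e^{-a|x|}$. Averaging preserves these bounds. Hence $S\in\mathcal S_d(m,\beta,L)$ with $L=L(m,\beta,a,b)$, whatever $d$ is. Direct differentiation shows that the gamma frailty model $S(x)=(1+|x|)^{-\kappa}$, $\kappa\ge1$, also qualifies with $L$ free of $d$.

Let $h>0$ and $\mathbb N=\{0,1,\dots\}$. Write $E_x$ for expectation over auxiliary randomization, with the data held fixed. The estimator of Chaubey and Sen (2002), with parameter $\lambda=1/h$, is

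$$\tilde S_n(x)=E_xS_n(Y),\qquad Y_j/h\ \text{ independent Poisson}(x_j/h).\tag{2.1}$$

Higher smoothness and partial densities need other weights. For $\delta>0$, let

$$Z_j=\delta\lceil x_j/\delta+V_j\rceil ,$$

where the $V_j$ are independent and each is a sum of $r$ independent uniform variables on $(0,1)$. Fix $A$ with $|A|=m$, and define a random lattice point $Y^\delta$ as follows.

- For $j\in A$, put $Y_j^\delta=Z_j$.
- Independently for $j\notin A$, put $Y_j^\delta=Z_j$ with probability $x_j/Z_j$, and $Y_j^\delta=0$ otherwise. In particular, $Y_j^\delta=0$ if $x_j=0$.

Next, set

$$D_n^A(y,\delta)=\frac1{n\delta^m}\sum_{i=1}^n\prod_{j\in A}I(y_j<X_{ij}\le y_j+\delta)\prod_{j\notin A}I(X_{ij}>y_j),\qquad D^A=ED_n^A,$$

and

$$\ell=\log(e+dh),\qquad \rho=\Big(\frac{\ell}{nh^{m+1}}\Big)^{1/2},\qquad c_s=(-1)^{s-1}\binom qs .$$

The estimator of $f_A$ is

$$\hat f_A(x)=I(|x_A|\le1/\rho)\sum_{s=1}^q c_s\,E_xD_n^A(Y^{sh},sh).\tag{2.2}$$

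When $m=0$ we have $D_n^\emptyset=S_n$, and we write $\hat S_n$ for (2.2). Both (2.1) and (2.2) use only the lattice $(h\mathbb N)^d$. The weights factor over the coordinates, so evaluation at a point requires $O(nd)$ univariate factors. Combining several meshes is an idea of Butzer (1953), and the law of $Z_j$ is given by the B-spline weights of Schoenberg (1946).

The following form of Hille's theorem holds on the whole orthant, with constants free of $d$.

**Lemma 2.1.** *Assume (C2).*

*(i) If $m=0$, $\beta\le1$ and $h\le1$, the Poisson weights satisfy $\sup_x|E_xS(Y)-S(x)|\le8Lh^\beta$.*

*(ii) If $h\le h_0=1/\{2q^2(q+1)\}$ and $|A|=m$, then*

$$\sup_x\Big|\sum_{s=1}^qc_sE_xD^A(Y^{sh},sh)-f_A(x)\Big|\le Kh^\beta .$$

**Proof.** Both parts use the identity

$$(1+v)^{-q-1}=\frac1{q!}\int_0^\infty t^qe^{-t}e^{-tv}\,dt.\tag{2.3}$$

(i) Replace $x_j$ by $Y_j$ one coordinate at a time. The linear Taylor terms vanish because $E_xY_j=x_j$. With $\sigma_j=\sum_{i<j}Y_i+\sum_{i>j}x_i$, condition (C2) and (2.3) bound the bias by

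$$L\int_0^\infty te^{-t}\sum_jE_xe^{-t\sigma_j}\;E_x\big[|Y_j-x_j|^{1+\beta}(e^{-tx_j}+e^{-tY_j})\big]\,dt .$$

Put $\psi=(1-e^{-th})/h\le\min(t,1/h)$. Then $E_xe^{-tY_i}=e^{-\psi x_i}\ge e^{-tx_i}$. Tilting the law of $Y_j$ by $e^{-tY_j}$ gives a scaled Poisson law with mean $x_j(1-h\psi)$. Under either law,

$$E|Y_j-x_j|\le2x_j,\qquad E(Y_j-x_j)^2\le hx_j(1+\psi x_j).$$

Hölder's inequality gives $E|Y_j-x_j|^{1+\beta}\le2h^\beta x_j(1+\psi x_j)$. The sum over $j$ is therefore at most

$$4h^\beta|x|(1+\psi|x|)e^{-\psi|x|}\le4h^\beta/\psi\le4h^\beta(h+1/t).$$

Integration proves (i).

(ii) Fix $x$. For $z\ge x$, let $\Phi(z)=Ef_A(y)$, where $y$ is generated like $Y^\delta$ but with the fixed vector $z$ in place of $Z$. Then $\Phi(x)=f_A(x)$, and $\Phi$ does not depend on $\delta$. Since $D^A$ averages $f_A$ over a cell,

$$E_xD^A(Y^\delta,\delta)=E\,\Phi(x+\delta W).$$

Here $W_j=(Z_j-x_j)/\delta$, with an independent uniform variable added when $j\in A$. The $W_j$ are independent and lie in $[0,q+1]$.

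Their moments up to order $r$ do not depend on $\delta$. To see this for $r\ge1$, let $\phi$ be the density of a sum of $q$ uniform variables, and put $\theta=x_j/\delta$. The $i$th moment of $(Z_j-x_j)/\delta$ is $\sum_{k\in\mathbb Z}(k-\theta)^i\phi(k-\theta)$, a continuous periodic function of $\theta$. The Fourier transform of $\phi$ has zeros of order $q$ at the nonzero multiples of $2\pi$. Hence this function is constant for $i\le r$.

Taylor's formula now gives

$$E\,\Phi(x+\delta W)=f_A(x)+\sum_{i=1}^ra_i\delta^i+\mathrm{Rem},$$

where the $a_i$ do not depend on $\delta$, and

$$|\mathrm{Rem}|\le K\delta^r\sup_{\zeta\in Q}\sum_{|\alpha|=r}|\partial^\alpha\Phi(\zeta)-\partial^\alpha\Phi(x)|,\qquad Q=\prod_j[x_j,x_j+(q+1)\delta].\tag{2.4}$$

The required differentiability of $\Phi$ follows from (C2) and (2.5) below. We have $\sum_sc_s=1$ and $\sum_sc_ss^i=0$ for $1\le i\le r$. It therefore suffices to bound the sum in (2.4) by $K\delta^\gamma$ when $\delta\le qh_0$.

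Moving from $x$ to $\zeta$ one coordinate at a time bounds that sum by $\sum_{\alpha,j}|\Delta_{\alpha,j}|$. Here $\Delta_{\alpha,j}=\partial^\alpha\Phi(z')-\partial^\alpha\Phi(z)$ for points $z\le z'$ of $Q$ that differ only in coordinate $j$.

Let $B=(\operatorname{supp}\alpha\cup\{j\})\setminus A$, so that $|B|\le q$. In each coordinate $i\in B$, use

$$Eg(y_i)=g(0)+x_i\int_0^1g'(uz_i)\,du.\tag{2.5}$$

The term $g(0)$ does not depend on $z_i$. It is removed either by $\partial^\alpha$ or by the difference in coordinate $j$. Applying (C2) to $f_{A\cup B}$ gives

$$|\Delta_{\alpha,j}|\le K\delta^\gamma\prod_{i\in B}x_i\;E\Big(1+\sum_{i\in B}U_iz_i+\sum_{i\notin A\cup B}y_i\Big)^{-q-1},\tag{2.6}$$

with independent uniform variables $U_i$.

For $t>0$, put $z_i^+=x_i+(q+1)\delta$ and $b_i=x_i(1-e^{-tz_i^+})/z_i^+\in[0,1]$. For every $z\in Q$,

$$Ee^{-ty_i}\le1-b_i,\qquad x_iEe^{-tU_iz_i}\le e^{t(q+1)\delta}\,b_i/t .$$

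Since $q(q+1)\delta\le1/2$, equations (2.3) and (2.6) yield

$$|\Delta_{\alpha,j}|\le K\delta^\gamma\int_0^\infty(1+t^q)e^{-t/2}\prod_{i\in B}b_i\prod_{i\notin A\cup B}(1-b_i)\,dt .$$

For each $t$, the last product is a probability mass function on the subsets $B$ of $A^c$. Each $B$ arises from at most $(m+q)^q$ pairs $(\alpha,j)$. Summing over $(\alpha,j)$ gives $K\delta^\gamma$. □

## 3. Main results

Define the minimax risk

$$R_m(n,d)=\inf_{\bar f}\ \sup_{S\in\mathcal S_d(m,\beta,L)}E\max_{|A|=m}\|\bar f_A-f_A\|,$$

where the infimum is over all estimators. Put

$$N=n^{1/(2\beta+m+1)},\qquad \ell_*=\log(e+d/N),\qquad h_*=(\ell_*/n)^{1/(2\beta+m+1)},\qquad \varepsilon_{n,d}=\min(1,h_*^\beta).$$

Minimax lower bounds assume $L\ge L_0(m,\beta)$ for a sufficiently large constant $L_0$. If $h_*>h_0$, then $\varepsilon_{n,d}\ge c$, and we replace (2.2) by the zero estimator.

### 3.1. The survival and distribution functions

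**Theorem 3.1.** *Let $m=0$ and $L\ge L_0$. For all $n$ and $d$,*

$$R_0(n,d)\asymp\begin{cases}(d/n)^{1/2},& d\le N,\\[3pt] \min\Big\{1,\Big(\dfrac{\log(e+d/N)}{n}\Big)^{\beta/(2\beta+1)}\Big\},& d\ge N.\end{cases}$$

*The rate is attained by $S_n$ when $d\le N$, and by $\hat S_n$ with $h=h_*$ when $d\ge N$. If $\beta\le1$, the Poisson estimator $\tilde S_n$ attains it in both ranges, with $h=n^{-1/(2\beta)}$ and $h=h_*$ respectively.*

The proof uses two lemmas. We state them for general $m$, since they are needed again in Section 3.2.

**Lemma 3.1.** *Let $S\in\mathcal S_d(m,\beta,L)$, $h\le1$ and $\rho\le2$. With probability at least $1-2qe^{-\ell/h}$,*

$$|D_n^A(y,sh)-D^A(y,sh)|\le K\rho\tag{3.1}$$

*simultaneously for $|A|=m$, $1\le s\le q$ and all $y\in(h\mathbb N)^d$ with $|y_A|\le1/\rho+mq^2$. If also $h\le h_0$, then*

$$E\max_{|A|=m}\|\hat f_A-f_A\|\le K(h^\beta+\rho).\tag{3.2}$$

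*For $m=0$ and $\beta\le1$, the bound (3.2) holds for $\tilde S_n$ without the restriction $h\le h_0$.*

**Proof.** Put $u(y)=(\ell/h)(|y|+2m+3)$. We have

$$\sum_{y\in(h\mathbb N)^d}e^{-\ell|y|/h}=(1-e^{-\ell})^{-d}\le\exp(2de^{-\ell})\le e^{2/h}.$$

Also $\log d\le\ell+1/h\le2\ell/h$. Hence

$$\sum_{|A|=m}\ \sum_{y\in(h\mathbb N)^d}e^{-u(y)}\le e^{-\ell/h}.\tag{3.3}$$

Apply Bernstein's inequality at level $u(y)$ to each binomial count. With the stated probability, for all $A$, $s$ and $y$,

$$|D_n^A-D^A|\le\rho\,\{2D^A\,(|y|+2m+3)\}^{1/2}+\rho^2(|y|+2m+3).$$

By (C1), $D^A\le L/(1+|y|)$. This proves (3.1) for the admissible $y$ with $|y_{A^c}|\le1/\rho+h$.

For any other admissible $y$, lower the coordinates outside $A$ to reach a lattice point $y'$ with $1/\rho<|y'_{A^c}|\le1/\rho+h$. Monotonicity gives

$$0\le D^A(y)\le D^A(y')\le L\rho,\qquad 0\le D_n^A(y)\le D_n^A(y')\le K\rho .$$

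So (3.1) holds at $y$ too.

Now $Y_j^{sh}\le x_j+q^2h$ and $\sum_s|c_s|\le2^q$. On the event (3.1), Lemma 2.1(ii) bounds the error by $K(h^\beta+\rho)$ when $|x_A|\le1/\rho$. For other $x$, the error is $f_A(x)\le L\rho$. The complementary event contributes at most $Kh^{-m}e^{-1/h}\le Kh^\beta$ to the expectation. The same argument with Lemma 2.1(i) applies to $\tilde S_n$. □

Since $dh_*\le(d/N)\ell_*$, the choice $h=h_*$ gives

$$\ell\le2\ell_*,\qquad \rho^2\le2h_*^{2\beta}.\tag{3.4}$$

The lower bound uses a standard reduction to testing (see Tsybakov, 2009).

**Lemma 3.2.** *Let $L\ge L_0$, let $1\le k\le d-m$ be an integer, and put $b=\lfloor(d-m)/k\rfloor$. Then*

$$R_m(n,d)\ge c\min\Big\{k^{-\beta},\Big(\frac{k^{m+1}\log(1+b)}n\Big)^{1/2}\Big\}.\tag{3.5}$$

*In particular, $R_m(n,d)\ge c\,\varepsilon_{n,d}$ when $d\ge\max(N,2m)$.*

**Proof.** Let $g$ be infinitely differentiable and supported in $[0,1]$, with $0\le g\le1$ and $g(1/2)=1$. Put

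$$w=1/k,\qquad g_1=wg-g',\qquad A=\{1,\dots,m\},\qquad \Gamma(x)=\prod_{i\in A}g(x_i/w).$$

Choose $k$ disjoint blocks of $b$ indices outside $A$. Let $\omega$ range over the sets that contain at most one index from each block and no other indices. For $0<\eta\le c\,w^\beta$, define

$$p_\omega(x)=e^{-|x|}\prod_{j\in\omega}\{1+\eta\,\Gamma(x)g_1(x_j/w)\}.$$

Since $\int_t^\infty e^{-v}g_1(v/w)\,dv=we^{-t}g(t/w)$, this is a probability density for small $c$.

*Membership.* Expand the product as a sum over $J\subset\omega$. To form $f_B$, integrate the variables outside $B$. Each $j\in J\setminus B$ then contributes a factor at most $we^{-x_j}$. For $i\le q$, an $i$th order derivative in $x_B$ of the term indexed by $J\ne\emptyset$ is therefore at most

$$(K\eta)^{|J|}w^{|J\setminus B|}w^{-i}e^{-|x|}.$$

In this step the constants depend only on $m$ and $\beta$. Moreover,

$$\sum_{J\ne\emptyset}(K\eta)^{|J|}w^{|J\setminus B|}\le(1+K\eta)^{|B|}(1+K\eta w)^k-1\le K'\eta .$$

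So the $i$th order derivatives of $f_B-e^{-|x|}$ are at most $K\eta w^{-i}e^{-|x|}$. Taking $i=0$ gives (C1). Taking $i=r$ and $i=q$ bounds the increments of its $r$th order derivatives by

$$K\eta w^{-r}\min(1,t/w)e^{-|x|}\le Kt^\gamma e^{-|x|}.$$

This gives (C2) for $L\ge L_0$.

*Separation.* The partial density of $p_\omega$ is

$$f_{A,\omega}(x)=e^{-|x|}\prod_{j\in\omega}\{1+\eta w\Gamma(x)g(x_j/w)\}.$$

Suppose that $\omega$ and $\omega'$ differ in $H$ blocks. By symmetry, assume $|\omega\setminus\omega'|\ge H/2$. Evaluate at $x_j=w/2$ for $j\in A\cup(\omega\setminus\omega')$, and $x_j=0$ otherwise. This gives

$$\|f_{A,\omega}-f_{A,\omega'}\|\ge e^{-(m+1)/2}\eta H/(2k).\tag{3.6}$$

*Testing.* Give $\omega$ the uniform prior, and reveal its value on all blocks but one. There remain $b+1$ hypotheses. Take as reference the hypothesis that no index of this block is chosen. Each likelihood ratio $\mathcal L_i$ of the sample has second moment at most $(1+K\eta^2w^{m+1})^n$. This is at most $(b+1)^{1/2}$ when $\eta$ is a small multiple of the minimum in (3.5). Any test then succeeds with probability at most

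$$\frac{E\max_i\mathcal L_i}{b+1}\le\frac{(\sum_iE\mathcal L_i^2)^{1/2}}{b+1}\le2^{-1/4}.$$

Hence every estimator of $\omega$ errs in at least $ck$ blocks on average. Apply this to the $\omega$ for which $f_{A,\omega}$ is nearest to $\bar f_A$. Then (3.6) proves (3.5).

For the last assertion, take $k=\min(d-m,\lceil1/h_*\rceil)$. Since $1/h_*\le N\le d$ and $d-m\ge d/2$, we have

$$1/(2h_*)\le k\le\min(2N,\,1+1/h_*).$$

Thus $\log(1+b)\ge c\,\ell_*$, and both entries of the minimum in (3.5) are at least $c\,\varepsilon_{n,d}$. □

**Proof of Theorem 3.1.** For $d\ge N$, combine Lemma 3.1, (3.4) and Lemma 3.2. If $h_*$ exceeds the range allowed in Lemma 3.1, the upper bound is trivial.

For $d\le N$, take $k=d$ in (3.5) and note that $d^{-\beta}\ge(d/n)^{1/2}$. The upper bound follows from (1.3) and, for the Poisson estimator, from

$$\|\tilde S_n-S\|\le\|S_n-S\|+8Lh^\beta.\qquad\square$$

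The next theorem shows that the weakness of $S_n$ is not confined to unfavourable distributions. It also shows that $F$ is much harder to estimate than $S$.

**Theorem 3.2.** *(i) For every $S\in\mathcal S_d(0,\beta,L)$,*

$$E\|S_n-S\|\asymp\min\{1,(d/n)^{1/2}\}.$$

*(ii) If $L\ge L_0$, then*

$$\inf_{\bar F}\ \sup_{S\in\mathcal S_d(0,\beta,L)}E\|\bar F-F\|\asymp\min\{1,(d/n)^{1/2}\}.$$

**Proof.** The upper bounds follow from (1.3).

(i) We first note that the marginal densities are bounded by some $M=M(\beta,L)$. By (C2), the Taylor polynomial of degree $q$ of a marginal survival function is bounded by $1+L$ on the unit interval to the right of its base point. Its coefficients are therefore bounded.

Let $t=2L/d$, and let $W$ count the coordinates of $X$ that are at most $t$. By (C1), $P(W=0)\le1/2$. Also $EW\le2LM$, so $P(1\le W\le8LM)\ge1/4$.

Choose a set $J$ of coordinates by fair coin tosses. Exactly one coordinate in $J$ is at most $t$ with probability $E(W2^{-W})\ge c$. Fix a set $J$ for which this probability is at least $c$. Say that $X$ has type $j\in J$ if $j$ is the only such coordinate, and type 0 if there is no unique one. The type probabilities satisfy

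$$\sum_{j\in J}p_j\ge c,\qquad p_j\le2LM/d\quad(j\in J).$$

Let $\hat p_j$ be the sample frequencies of the types. Put $x_j=t$ for those $j\in J$ with $\hat p_j<p_j$, and $x_j=0$ otherwise. Given the types of all the observations, $x$ is fixed, and the conditional mean of $S_n(x)-S(x)$ is

$$\sum_{j\in J}(\hat p_j-p_j)_++(\hat p_0-p_0)\,P(X>x\mid\text{type }0).$$

A binomial frequency with $p\le1/2$ satisfies

$$E|\hat p-p|\ge c\min\{p,(p/n)^{1/2}\},$$

by the inequality $E|\xi|\ge(E\xi^2)^{3/2}/(E\xi^4)^{1/2}$. For $d\ge4LM$, it follows that

$$E\|S_n-S\|\ge c\min\{1,(d/n)^{1/2}\}-\tfrac12n^{-1/2}.$$

Evaluation at a marginal median gives $E\|S_n-S\|\ge cn^{-1/2}$ for every $d$. The two bounds together prove (i).

(ii) Take independent lifetimes with survival functions

$$e^{-t}\{1+\eta I(j\in\omega)\,g(t-\log d)\},\qquad \omega\subset\{1,\dots,d\},$$

where $g$ is as in Lemma 3.2. For small $\eta$, these laws belong to the class by Remark 2.1. The one-observation likelihood ratio for a single coordinate has second moment at most $1+K\eta^2/d$. Take $\eta=c\min\{1,(d/n)^{1/2}\}$. The testing argument of Lemma 3.2, with $k=d$ and $b=1$, shows that every estimator of $\omega$ errs in at least $cd$ coordinates on average.

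For the separation, let $J=\omega\setminus\omega'$ and $p=e^{-1/2}/d$. Put $x_j=\frac12+\log d$ on $J$, and let the other coordinates tend to infinity. Then

$$\|F_\omega-F_{\omega'}\|\ge(1-p)^{|J|}-(1-p-p\eta)^{|J|}\ge c\,\eta|J|/d .$$

The bound follows as in Lemma 3.2. □

**Remark 3.1.** Let $n\to\infty$. Over $\mathcal S_d(0,\beta,L)$ with $L\ge L_0$, the function $S$ can be estimated uniformly consistently if and only if $\log d=o(n)$. Within that range, $S_n$ is rate optimal if and only if $d=O(N)$. For $F$, the requirement is $d=o(n)$. Chaubey and Sen (2002) pointed out that $S$ and $F$ pose separate problems when $d>1$. Here the sample sizes they require differ exponentially.

**Remark 3.2.** The optimal mesh depends on $\beta$, and we do not study its choice from the data. Consistency does not require knowledge of $\beta$. For $\beta\le1$, Lemma 3.1 shows that $\tilde S_n$ with $h=\{\log(ed)/n\}^{1/3}$ is uniformly consistent whenever $\log d=o(n)$.

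### 3.2. The partial density functions

**Theorem 3.3.** *Let $m\ge1$, $L\ge L_0$ and $d\ge\max(N,2m)$, where $N=n^{1/(2\beta+m+1)}$. Then*

$$R_m(n,d)\asymp\min\Big\{1,\Big(\frac{\log(e+d/N)}n\Big)^{\beta/(2\beta+m+1)}\Big\},$$

*and the estimator (2.2) with $h=h_*$ attains this rate.*

**Proof.** The upper bound follows from (3.2) and (3.4). The lower bound is Lemma 3.2. □

**Remark 3.3.** The classical exponent for a density of $m$ variables is $\beta/(2\beta+m)$. Thus uniformity over the other $d-m$ arguments costs exactly one further dimension, apart from the logarithm. The proof of Lemma 3.2 shows that this cost is present even for a single set $A$.

### 3.3. Censored data and unknown shapes

In this section $m=0$. Let $C\in[0,\infty]^d$ be independent of $X$, with an unknown distribution, and put $G(y)=P(C\ge y)$. Only $\min(X_{ij},C_{ij})$ and $I(X_{ij}\le C_{ij})$ are observed.

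We use a reduction along rays, which appears in Bladt (2026) and, in polar form, in Dai and Fu (2012). For $y\ne0$, put

$$X^y=\min_{j:\,y_j>0}X_j/y_j,\qquad C^y=\min_{j:\,y_j>0}C_j/y_j .$$

These variables are independent. The data determine $\min(X^y,C^y)$. They also determine $I(X^y\le C^y)$, which equals 1 exactly when that minimum is attained by an uncensored coordinate. Since $P(X^y>1)=S(y)$, the univariate Kaplan–Meier estimator at time 1 estimates $S(y)$. Call it $S_n^{KM}(y)$, and let $\mathcal R_y(t)$ be the number at risk at time $t$.

With $u(y)=(\ell/h)(|y|+3)$, define

$$S_n^\circ(y)=S_n^{KM}(y)\,I\{\mathcal R_y(1)\ge64u(y)\},\qquad S_n^\circ(0)=1.$$

Let $\hat S_n^\circ$ be the estimator (2.2) with $S_n^\circ$ in place of $S_n$.

**Theorem 3.4.** *Let $S\in\mathcal S_d(0,\beta,L)$. Suppose that, for some $\tau\in(0,\infty]$,*

$$S(y)\le\frac{L\,G(y)}{1+|y|}\qquad\text{for all } y\in[0,\tau]^d\cap\mathbb R_+^d.\tag{3.7}$$

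*If $h=h_*\le h_0$, then*

$$E\sup_{x\in[0,\tau-q^2h]^d\cap\mathbb R_+^d}|\hat S_n^\circ(x)-S(x)|\le K\varepsilon_{n,d}.$$

**Proof.** Fix a lattice point $y\neq0$ in $[0,\tau]^d$. Write $u=u(y)$, $\mathcal R=\mathcal R_y$, $H(t)=S(ty)G(ty)$ and $\mu=nH(1)$. If $\mu=0$, then $S(y)=0$ by (3.7), and $S_n^\circ(y)=0$ almost surely. Otherwise we claim that, with probability at least $1-3e^{-u}$,

$$|S_n^\circ(y)-S(y)|\le12\,S(y)(u/\mu)^{1/2}.\tag{3.8}$$

Suppose first that $\mu\le16u$. Chernoff's bound gives $P\{\mathcal R(1)\ge64u\}\le(e/4)^{64u}\le e^{-u}$. Outside this event $S_n^\circ(y)=0$, and (3.8) holds.

Now suppose that $\mu>16u$. The ratio inequality of Wellner (1978) gives

$$P\{\mathcal R(t)<nH(t)/2\text{ for some }t\le1\}\le e^{-\mu/8}\le e^{-u}.$$

We work outside this event. If $\mathcal R(1)<64u$, then $\mu<128u$ and $S_n^\circ(y)=0$, so (3.8) holds again.

It remains to bound the Kaplan–Meier error. The cumulative hazard $\Lambda(t)=-\log S(ty)$ is continuous. Let $\mathcal N$ count the observed failures. Consider the martingale

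$$M(t)=\int_0^tI(\mathcal R\ge nH/2)\,\frac{d\mathcal N-\mathcal R\,d\Lambda}{\mathcal R},\qquad t\le1.$$

Its jumps are at most $2/\mu$, and

$$\langle M\rangle(1)\le\frac2{nG(y)}\int_0^1\frac{d\Lambda(t)}{S(ty)}\le\frac2\mu .$$

A martingale with jumps at most $a$ and predictable variation at most $v$ satisfies

$$P\{|M(1)|\ge z\}\le2\exp[-z^2/\{2(az+v)\}]$$

(van de Geer, 1995). Hence $|M(1)|\le3(u/\mu)^{1/2}$ with probability at least $1-2e^{-u}$.

Outside the excluded event, $M(1)$ is the error of the Nelson–Aalen estimator. That estimator differs from $-\log S_n^{KM}(y)$ by at most

$$\sum_{i\ge\mathcal R(1)}i^{-2}\le4/\mu\le(u/\mu)^{1/2}.$$

Thus $|\log\{S_n^{KM}(y)/S(y)\}|\le4(u/\mu)^{1/2}\le1$, which proves (3.8).

By (3.7), the right side of (3.8) is at most $12(3L)^{1/2}\rho$. By (3.3), this bound holds at all lattice points of $[0,\tau]^d$ with probability at least $1-3e^{-\ell/h}$. Since $Y_j^{sh}\le x_j+q^2h$, the proof of (3.2) now applies, and (3.4) gives the result. □

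**Remark 3.4.** Chaubey and Sen (2002, Remark 2.1) describe two schemes, in which a single variable $C_0$ censors either the primary end point or the whole vector. When $C_0$ is independent of $X$, both satisfy (3.7) with $L$ replaced by $L/P(C_0\ge\tau)$, provided this probability is positive. Componentwise censoring satisfies (3.7) on the whole orthant if $S(y)\le e^{-a|y|}$ and $G(y)\ge e^{-a'|y|}$ with $a'<a$. In that case the sample may well contain no complete observation. For $d\ge N$, $L\ge L_0$ and $\tau=\infty$, the rate cannot be improved, since uncensored data are a special case.

Conditions (C1) and (C2) exclude, for example, independent Weibull lifetimes with a common shape other than 1. Unknown shapes of this kind can be accommodated at a logarithmic cost.

**Theorem 3.5.** *Let $\beta\le1$ and*

$$S(x)=S_*(x_1^{a_1},\dots,x_d^{a_d}),$$

*where the $a_j>0$ are unknown and $S_*\in\mathcal S_d(0,\beta,L)$. Suppose that every marginal density of $S_*$ is at least $1/L$ at the origin. There is an estimator $\bar S$, based on $2n$ uncensored observations and not using the $a_j$, such that*

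$$E\|\bar S-S\|\le K\ell_1(\ell_1/n)^{\beta/(2\beta+1)},\qquad \ell_1=\log(edn).$$

**Proof.** Put $h=(\ell_1/n)^{1/(2\beta+1)}$ and $k=\lceil nh\rceil$. We may assume that $\ell_1h^\beta$ is small, since otherwise the bound is trivial. From the marginal order statistics of the first $n$ observations, form the ratio estimates

$$\hat a_j=\frac{\log2}{\log(X_{(2k),j}/X_{(k),j})},$$

in the manner of Pickands (1975).

The $j$th marginal quantile function of $S_*$ equals $(v/\nu_j)\{1+O(v^\beta)\}$ near zero, where $\nu_j\ge1/L$ is the density at the origin. By Chernoff's bound, the uniform order statistics of ranks $k$ and $2k$ equal $k/n$ and $2k/n$ up to a relative error $K(\ell_1/k)^{1/2}\le Kh^\beta$. This holds for all $j$ with probability at least $1-K/n$. On that event, $\theta_j=a_j/\hat a_j$ satisfies

$$\max_j|\theta_j-1|\le Kh^\beta .$$

Condition on such a first half of the sample. The vectors $(X_{ij}^{\hat a_j})_j$ from the second half have survival function $S'(y)=S_*(y^\theta)$, with powers taken in each coordinate. Let $\tilde S_n'$ be their Poisson estimator, and put $\bar S(x)=\tilde S_n'(x^{\hat a})$. Then $\|\bar S-S\|=\|\tilde S_n'-S'\|$.

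We compare $S'$ with $S_*$. For $f_j=-\partial S_*/\partial y_j$, condition (C2) gives

$$S_*(y)\ge\int_0^1f_j(y+te_j)\,dt\ge f_j(y)-L(1+|y|)^{-2}.$$

With (C1), this yields $f_j(y)\le2L/(1+|y|)$. Therefore

$$S_*(e^{-\kappa}y)-S_*(e^\kappa y)\le4L\kappa,\qquad\kappa>0.\tag{3.9}$$

Let $T=(edn)^2$. If some $y_j>T$, both $S'(y)$ and $S_*(y)$ are at most $L/n$. Setting all coordinates below $1/T$ to zero changes either function by at most $2L/n$. If every nonzero coordinate lies in $[1/T,T]$, then

$$e^{-\kappa}y\le y^\theta\le e^\kappa y,\qquad\kappa=K\ell_1h^\beta\le1.\tag{3.10}$$

By (3.9), it follows that $\|S'-S_*\|\le K\ell_1h^\beta$. Lemma 2.1(i) for $S_*$ then bounds the bias of $\tilde S_n'$ by $K\ell_1h^\beta$.

For $m=0$, the proof of (3.1) uses (C1) only at lattice points with $|y|\le1/\rho+h$. At these points (3.10) applies and gives $S'(y)\le3L/(1+|y|)$. So (3.1) holds for the transformed sample, with $\rho\le h^\beta$. The exceptional events contribute at most $Kh^\beta$, which completes the proof. □

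**Remark 3.5.** The quantity $\|S_n-S\|$ is unchanged by increasing transformations of the coordinates. Hence, under the assumptions of Theorem 3.5, the empirical estimator still needs $n\gg d$, whereas $n\gg(\log d)^{3+1/\beta}$ suffices for $\bar S$. Distributions with ties between components, such as the Marshall–Olkin family, violate (C2) and are not covered by our results.
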